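# Sharp rates and minimax optimality of robust GAN-inversion for mask-free inpainting and pixel-wise anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust GAN-inversion (RGI) fits a latent code and a corruption mask to a single corrupted image. Mou et al. (2023) proved that, for an exact generator, its solutions approach the sparsest explanations of the image as the tuning parameter $\lambda$ tends to zero. Their result has no rate for the latent code, and it reaches the ground truth only under a uniqueness assumption. We first sharpen the limit and find the optimal rate, which is $\lambda^2$ for ReLU generators. We then assume that the corrupted values have bounded density and prove a bound for every $\lambda$. It allows an approximation gap and needs neither uniqueness nor sparsity. Two optimality results over Lipschitz generators follow. (i) For anomaly detection, RGI attains the minimax number of mislabeled pixels up to an absolute constant, jointly in the latent dimension, Lipschitz constant, gap, density bound and number of corruptions. (ii) For inpainting with randomly placed corruptions and a small gap, RGI attains the minimax rate of methods that are given the true mask, even when the fraction of clean pixels tends to zero.

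## 1 Introduction

A trained generator $G$ describes a family of plausible images by a $d$-dimensional latent code. Searching this family for the best match to an input $x\in\mathbb R^N$ is the basis of GAN-based inpainting (Yeh et al., 2017) and anomaly detection (Schlegl et al., 2017). To protect the search from corrupted pixels at unknown positions, Mou et al. (2023) introduced RGI:

$$\min_{z\in\mathcal Z,\;M\in\mathbb R^N}\ \|(\mathbf 1-M)\odot(x-G(z))\|_2^2+\lambda\|M\|_1. \tag{1}$$

They assume that $G$ is continuous on a cube $\mathcal Z$ and generates the clean image exactly. Their Theorem 1 shows that the optimal $z$ approaches $\arg\min_z\|x-G(z)\|_0$ as $\lambda\downarrow0$. Their Theorem 2 shows that the optimal $M$ eventually has the support of one of these sparsest residuals.

Three issues remain. The first is the **speed of convergence**. The second is the **approximation gap**. If the clean image is only close to the range of $G$, the sparsest residual may have nearly full support, so one needs a guarantee at positive $\lambda$. The third is **uniqueness**. The limit is known to be correct only if the truth is the unique sparsest explanation. This is hard to check for a trained network, and it can fail.

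We address these issues without changing the estimator.

**Theoretically**, (i) we show which sparsest explanations RGI selects and give sharp convergence rates (Theorem 1). This contains both theorems of Mou et al. (ii) For corrupted values of bounded density, we bound the error for every continuous generator, corrupted region, gap and $\lambda$ (Theorem 2). For an exact Lipschitz generator, RGI eventually mislabels at most $2d$ pixels, and $2d$ is attained.

**For the applications**, (i) not knowing the mask costs only a constant factor in the minimax rate of inpainting, when positions are random and the gap is small (Theorem 3). (ii) We determine the minimax rate of pixel-wise anomaly detection, show that RGI attains it, and give a choice of $\lambda$ that needs no annotated masks (Theorem 4).

## 2 Related literature

**Generative priors with outliers.** The closest work is Mou et al. (2023). Bora et al. (2017) used covering numbers to analyze compressed sensing with Lipschitz generators. Yi et al. (2018, Theorem 4.1) show that $\ell_0$ decoding corrects all patterns of $k$ outliers exactly when every competing output differs from the true one in at least $2k+1$ coordinates. Jalal et al. (2020) tolerate a small constant fraction of arbitrary outliers among random measurements. Guarantees against arbitrary values require a clean majority.

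**Regression with outliers.** D'Orsi et al. (2021) allow a vanishing fraction of inliers in linear regression, with either a Gaussian design or symmetric noise and a well-spread design. Feng et al. (2020) analyze bounded losses for modal regression. Li and Neykov (2026) obtain minimax rates for nonparametric regression under adversarial corruption. These works estimate the regression function, under noise models different from ours. We know of no earlier minimax rate for the corrupted *set* under a generative prior with an approximation gap.

**Techniques.** Using entropy to bound how many random points a function class can fit follows Arias-Castro et al. (2005). The dimension count in Theorem 2(ii) is in the spirit of Stotz et al. (2017), who separate signals for almost every measurement matrix. Encoding discrete patterns in a Lipschitz generator is a lower-bound device used by Liu and Scarlett (2020). Theorem 1 uses selection by a lower-order term (Attouch, 1996) and perturbation under a growth condition (Bonnans and Shapiro, 2000). Our tuning rule is a form of penalized model selection (Barron et al., 1999).

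## 3 Guarantees for robust GAN-inversion

We begin with the setting, then state the asymptotic and finite-$\lambda$ results, extend the latter to fine-tuned generators, and discuss the assumptions.

**Overview.** Put $\tau=\sqrt{\lambda/2}$. As computed by Mou et al. (2023), for fixed $z$ the optimal mask in (1) is $M_i=(1-\tau^2/(x-G(z))_i^2)_+$, read as $0$ at a zero residual. The resulting objective is $\lambda F(z)$, where

$$F(z)=\sum_{i=1}^N\varphi\Big(\frac{x_i-G(z)_i}{\tau}\Big),\qquad 
\varphi(u)=\begin{cases}u^2/2,&|u|\le1,\\ 1-1/(2u^2),&|u|>1.\end{cases}$$

Note that

$$\tfrac12\min\{1,u^2\}\le\varphi(u)\le\min\{1,u^2/2\}. \tag{2}$$

We call $\hat z$ an *$\eta$-solution* if $F(\hat z)\le\min F+\eta$, and a *solution* if $\eta=0$. Its optimal mask $\hat M$ has support $\hat S=\{i:|x_i-G(\hat z)_i|>\tau\}$. Solutions are assumed to be selected measurably.

**Notation.** We rescale so that $\mathcal Z=[-1,1]^d$, and $G$ is always continuous. We write $v_T$ for the restriction of $v$ to $T$, and $\triangle$ for symmetric difference. The number of $\ell_\infty$ balls of radius $\rho$ needed to cover $G(\mathcal Z)$ is $\mathcal N(\rho)$. We call $G$ *$L$-Lipschitz* if $\|G(z)-G(z')\|_\infty\le L\|z-z'\|_\infty$. Subdividing the cube then gives

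$$\log\mathcal N(\rho)\le d\log(1+L/\rho). \tag{3}$$

We call $G$ *piecewise affine* if $\mathcal Z$ is a finite union of polytopes on each of which $G$ is affine. Every ReLU or leaky ReLU network is piecewise affine.

### 3.1 Robust GAN-inversion

Fix any $x^\circ\in\mathbb R^N$ and let $r(z)=x^\circ-G(z)$. Let $\tilde n=\min_z\|r(z)\|_0$, with minimizing set $\tilde{\mathcal Z}$. Define

$$\Gamma(z)=\sum_{i:\,r_i(z)\ne0}r_i(z)^{-2},\qquad \mathcal Z^\dagger=\arg\max_{z\in\tilde{\mathcal Z}}\Gamma(z).$$

For $|T|=\tilde n$, let $\mathcal Z_T=\{z:r(z)_{T^c}=0\}$. We say that the *error bound with exponent $\beta\in(0,1]$* holds if there is a $K$ such that $\operatorname{dist}(z,\mathcal Z_T)\le K\|r(z)_{T^c}\|_2^\beta$ for all $z$ and all nonempty $\mathcal Z_T$.

**Theorem 1** (Limit and rate of convergence). *Let $\hat z$ be any solution for the input $x=x^\circ+e$, where $\|e\|_2^2\le\lambda/4$. The following hold for $\lambda\le\lambda_0$, where $\lambda_0>0$ and $C$ do not depend on $\lambda$, $e$ or $\hat z$.*

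*(i) $\hat S=\operatorname{supp}r(\tilde z)$ for some $\tilde z\in\tilde{\mathcal Z}$, and $\|\hat M-\mathbf 1_{\hat S}\|_\infty\le C\lambda$. As $\lambda\downarrow0$, $\operatorname{dist}(\hat z,\tilde{\mathcal Z})\to0$ uniformly in $e$. If $e=0$, then $\operatorname{dist}(\hat z,\mathcal Z^\dagger)\to0$.*

*(ii) If $G$ is Lipschitz and the error bound holds with exponent $\beta$, then*

$$\operatorname{dist}(\hat z,\tilde{\mathcal Z})\le C\big(\|e\|_2^\beta+\lambda^{2\beta/(2-\beta)}\big).$$

*Neither exponent can be improved. Every real-analytic $G$ satisfies the error bound for some $\beta$.*

*(iii) If $G$ is piecewise affine, then (ii) holds with $\beta=1$. If also $e=0$, then $\operatorname{dist}(\hat z,\mathcal Z^\dagger)\le C\lambda^2$.*

**Remark.** Part (i) with $e=0$ implies Theorems 1 and 2 of Mou et al. (2023) under the same hypotheses. It also shows that ties are broken in favor of faint corruptions. Part (iii) places no rank or randomness condition on the weights.

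We now turn to a fixed $\lambda$ and compare RGI with the ground truth.

**Corruption model.** The clean image $y\in\mathbb R^N$ and the corrupted region $S$ are arbitrary, subject to

$$|S|\le k,\qquad \min_z\|(y-G(z))_{S^c}\|_2\le\varepsilon,$$

where $k\ge1$. Let $z^*$ attain this minimum. We observe $x$ with $x_{S^c}=y_{S^c}$. The corrupted values are random and *$B$-diffuse*: for every nonempty $T\subseteq S$, the vector $x_T$ has a density bounded by $B^{|T|}$.

Independent values with densities at most $B$ are $B$-diffuse. One example is the Gaussian fill in the inpainting experiments of Mou et al. Another is any fixed pattern plus independent noise of density at most $B$. No symmetry or moment condition is imposed.

For $a,h>0$ define

$$\psi(a,h)=\frac{h}{\log(1+h/a)}.$$

This function increases in both arguments, is homogeneous of degree one, and satisfies $a\le\psi(a,h)\le a+h$. We measure the mask and the fit to the clean region together by

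$$\mathrm{err}=|S\setminus\hat S|+\sum_{i\notin S}\min\Big\{1,\frac{(y_i-G(\hat z)_i)^2}{\tau^2}\Big\}\ \ge\ |\hat S\triangle S|.$$

**Theorem 2** (Recovery without uniqueness or sparsity). *Assume the corruption model.*

*(i) Let $\lambda>0$, and let $H>0$ satisfy $H\ge\log\mathcal N(\tau)$. Every $\eta$-solution satisfies*

$$\mathbb E\,\mathrm{err}\le\frac{\varepsilon^2}{\tau^2}+2\eta+4\min\{k,\ 6\psi(kB\tau,H)\}. \tag{4}$$

*With probability at least $1-\delta$, the same bound holds for $\mathrm{err}$ itself, with $H+\log(1/\delta)$ in place of $H$.*

*(ii) Let $G$ be Lipschitz and $\varepsilon=0$. Almost surely, for all small enough $\lambda$, every solution satisfies*

$$|\hat S\setminus S|\le|S\setminus\hat S|\le d.$$

*Suppose also that $G(z)$ and $G(z^*)$ differ on more than $d$ clean pixels whenever $z\neq z^*$. Then almost surely $\hat z\to z^*$, and $\hat S=S$ for all small enough $\lambda$. In neither statement can $d$ be lowered.*

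**Remark.** Bound (4) shows the role of $\lambda$. A small value turns the gap into false alarms, while a large value lets the generator fit corrupted pixels by chance. The extra condition in (ii) holds if competing images differ from the truth in $k+d+1$ pixels. Against arbitrary values, $2k+1$ are necessary (Yi et al., 2018). All proofs are in Appendix A.

### 3.2 Relaxed robust GAN-inversion

Mou et al. (2023) also propose R-RGI, which optimizes the weights $\theta$ of $G(z;\theta)$ in (1), and give no guarantee for it. The proof of Theorem 2(i) uses only the compactness and the covering number of the set of generated images. It therefore gives the following.

**Corollary 1** (Fine-tuning). *Let $G(z;\theta)$ be continuous and restrict $\theta$ to a compact set $\Theta$. Then Theorem 2(i) holds for R-RGI, with $\varepsilon$ and $\mathcal N$ computed for the family $\{G(z;\theta):z\in\mathcal Z,\ \theta\in\Theta\}$.*

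Enlarging $\Theta$ lowers the gap term in (4) and raises the entropy term.

### 3.3 Discussions

**Connection to robust statistics.** The mask in (1) is an outlier process in the sense of Black and Rangarajan (1996), and $\varphi$ is the associated bounded loss. The $\ell_1$ loss has no guarantee like Theorem 2. Take $G(z)=z\mathbf 1$ and $y=0$, and replace a majority of the pixels by uniform values in $[1/2,1]$. Then $\ell_1$ inversion returns a median, which is at least $1/2$. RGI converges to the truth as soon as two pixels are clean.

**Connection to adversarial corruption.** Some restriction on the values is necessary. For the same generator with $N=2k$, an input with $k$ zeros and $k$ ones has two explanations with disjoint masks. Every method mislabels at least $k$ pixels for one of them. A limited number of arbitrary values is tolerated, however. If an adversary who sees $x$ overwrites $b$ further pixels outside $S$, the bound on the number of mislabeled pixels grows by at most $3b$ (Appendix A.2).

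## 4 Case study

### 4.1 Mask-free semantic inpainting

For a general generator, the clean pixels need not determine the content of a fixed missing block, even if the mask is known. With randomly placed corruptions, no identifiability assumption is needed.

**Theorem 3** (Optimality of the restored image). *Let $G$ be $L$-Lipschitz with $L\ge1$, and let $y$ and all $G(z)$ lie in $[-1,1]^N$. Put $\sigma^2=\min_z\|y-G(z)\|_2^2/N$. Let each pixel be clean independently with probability $\alpha>0$, and let $x_S$ be $B$-diffuse given $S$. Below, $c,C>0$ are absolute constants.*

*(i) For $\tau\le2$ and $H=d\log(1+L/\tau)$, every $\eta$-solution satisfies*

$$\frac1N\mathbb E\|G(\hat z)-y\|_2^2\le C\Big(\frac{\sigma^2}{\tau^2}+\frac{\eta+\psi(NB\tau,H)+d\log(2L)}{\alpha N}\Big).$$

*If $\tau\le\min\{1/4,(NB)^{-2}\}$, $\sigma^2\le\tau^2d/(\alpha N)$ and $\eta\le d$, then the left side is at most $C\min\{1,\ d\log(2L)/(\alpha N)\}$.*

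*(ii) For $\alpha\le1/2$, there is such a generator for which every estimator has worst-case mean squared error at least $c\min\{1,\ d\log(2L)/(\alpha N)\}$. This holds even if $\sigma=0$ and the estimator is given $S$.*

**Remark.** With an exact generator, RGI is consistent once the expected *number* of clean pixels is large compared with $d\log(2L)$. Their fraction may tend to zero.

### 4.2 Unsupervised pixel-wise anomaly detection

We return to an arbitrary region $S$. For $\varepsilon>0$ define

$$A=(kB\varepsilon)^{2/3},\qquad H_*=d\log\Big(1+\frac{LkB}{A}\Big),\qquad \Psi=\min\Big\{k,\ \frac{H_*}{\log(1+H_*/A)}\Big\}.$$

**Theorem 4** (Minimax optimality of the mask). *Let $1\le k\le N$, $d\ge1$, $LB\ge1$ and $0<\varepsilon\le\sqrt k/B$. Put $\tau_*=(\varepsilon^2/(kB))^{1/3}$.*

*(i) For every $L$-Lipschitz generator and every instance of the corruption model, RGI with $\lambda=2\tau_*^2$ satisfies*

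$$\mathbb E|\hat S\triangle S|\le25\,\Psi.$$

*(ii) There is a piecewise affine $L$-Lipschitz generator such that, for every estimator $\check S$, some instance of the corruption model has*

$$\mathbb E|\check S\triangle S|\ge\Psi/576.$$

*For $\varepsilon=0$, the same holds with the lower bound $\min\{k,d\}/2$.*

*(iii) Fix $\delta\in(0,1)$. For $j=0,\dots,J$, let $F_j$ be the function $F$ at $\tau_j=2^{-j}/B$, and put*

$$p_j=6\psi\big(k2^{-j},\ d\log(1+L/\tau_j)+\log(2^{j+1}/\delta)\big).$$

*Use the RGI solution at an index minimizing $\min_zF_j(z)+2p_j$. If $\tau_J\le\tau_*$, then with probability at least $1-\delta$ we have $|\hat S\triangle S|\le C_\delta\,\psi(A,H_*)$, where $C_\delta$ depends only on $\delta$.*

**Remark.** The minimax rate $\Psi$ tends to $\min\{k,d\}$ as $\varepsilon\downarrow0$. It is of order $(kB\varepsilon)^{2/3}$ once $A\ge H_*$, and the two bounds match throughout the transition. At $\varepsilon=\sqrt k/B$ we have $\Psi=k$, so for larger gaps the empty mask is already rate-optimal. Whenever $\Psi<k$, the rule in (iii) attains the rate without knowing $\varepsilon$.

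## 5 Conclusion

We identified the limit of RGI more precisely and found its sharp convergence rate. For diffuse corruptions, we replaced the limit theorem by a finite-$\lambda$ bound that needs no exact generator, uniqueness or sparsity. Over Lipschitz generators, RGI is minimax optimal for the mask. It is also minimax optimal for the image when the positions are random and the gap is small.

Our results concern global or approximately global minimizers, and we do not show that gradient methods find them. We also do not claim that the dependence on the gap in Theorem 3 is optimal.

## References

- E. Arias-Castro, D. Donoho, X. Huo, C. Tovey. Connect the dots: how many random points can a regular curve pass through? *Adv. Appl. Probab.* 37, 2005.
- H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.* 6, 1996.
- A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 1999.
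- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- M. Black, A. Rangarajan. On the unification of line processes, outlier rejection, and robust statistics with applications in early vision. *IJCV* 19, 1996.
- J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.
- A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.
- T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.
- Y. Feng, J. Fan, J. Suykens. A statistical learning approach to modal regression. *JMLR* 21, 2020.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
- A. Jalal, L. Liu, A. Dimakis, C. Caramanis. Robust compressed sensing using generative models. *NeurIPS*, 2020.
- Y. Li, M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
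- Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
- C. Mallows. An inequality involving multinomial probabilities. *Biometrika* 55, 1968.
- S. Mou, X. Gu, M. Cao, H. Bai, P. Huang, J. Shan, J. Shi. RGI: robust GAN-inversion for mask-free image inpainting and unsupervised pixel-wise anomaly detection. *ICLR*, 2023. arXiv:2302.12464.
- T. Schlegl, P. Seeböck, S. Waldstein, U. Schmidt-Erfurth, G. Langs. Unsupervised anomaly detection with generative adversarial networks to guide marker discovery. *IPMI*, 2017.
- D. Stotz, E. Riegler, E. Agustsson, H. Bölcskei. Almost lossless analog signal separation and probabilistic uncertainty relations. *IEEE Trans. Inf. Theory* 63, 2017.
- R. Yeh, C. Chen, T. Y. Lim, A. Schwing, M. Hasegawa-Johnson, M. Do. Semantic image inpainting with deep generative models. *CVPR*, 2017.
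- J. Yi, A. D. Le, T. Wang, X. Wu, W. Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.

## Appendix A. Proofs of Theorems 1–4

### A.1 Proof of Theorem 1

The set $\tilde{\mathcal Z}$ is the finite union of the compact sets $\mathcal Z_T$. By minimality of $\tilde n$, no $r_i$ with $i\in T$ vanishes on $\mathcal Z_T$. Hence $\Gamma_T=\sum_{i\in T}r_i^{-2}$ is continuous near $\mathcal Z_T$ and equals $\Gamma$ on it. So $\Gamma$ attains a maximum $\Gamma^*$ on $\tilde{\mathcal Z}$.

If one of the asserted bounds or limits failed, it would fail along a sequence $(\lambda_j,e_j,\hat z_j)$ with $\lambda_j\to0$. For a bound involving $C$, we could arrange that the ratio of its two sides tends to infinity. It thus suffices to prove each assertion along a subsequence of an arbitrary such sequence. Assume $\hat z_j\to\bar z$, put $T=\operatorname{supp}r(\bar z)$, and drop the index $j$.

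**Part (i).** Comparison with a point of $\tilde{\mathcal Z}$, using (2), gives

$$F(\hat z)\le\tilde n+\|e\|_2^2/\lambda\le\tilde n+1/4.$$

Each term of $F(\hat z)$ indexed by $T$ tends to $1$. Therefore $|T|=\tilde n$ and $\bar z\in\mathcal Z_T$. The other terms sum to at most $1/4+o(1)$, while a masked pixel contributes more than $1/2$. So eventually $\hat S=T$. For $i\in T$ we have $1-\hat M_i=\tau^2/(r_i(\hat z)+e_i)^2=O(\lambda)$. Moreover,

$$\lambda F(\hat z)=\|(r(\hat z)+e)_{T^c}\|_2^2+\tilde n\lambda-\frac{\lambda^2}4\sum_{i\in T}(r_i(\hat z)+e_i)^{-2}. \tag{5}$$

If $e=0$, a fixed point of $\mathcal Z^\dagger$ eventually has objective $\tilde n\lambda-\lambda^2\Gamma^*/4$. By (5) and optimality,

$$\Gamma_T(\hat z)\ge\Gamma^*. \tag{6}$$

Passing to the limit gives $\bar z\in\mathcal Z^\dagger$.

**Part (ii).** Let $z'$ be a nearest point to $\hat z$ in $\mathcal Z_T$, so that $z'\to\bar z$. Put $b=\|r(\hat z)_{T^c}\|_2$. Since $|e_i|\le\tau$, formula (5) eventually also holds at $z'$. The sum in (5) is Lipschitz near $\bar z$, uniformly for small $e$. Thus $F(\hat z)\le F(z')$ gives

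$$b^2-2b\|e\|_2\le\|(r(\hat z)+e)_{T^c}\|_2^2-\|e_{T^c}\|_2^2\le O(\lambda^2\|\hat z-z'\|)=O(\lambda^2b^\beta).$$

Either $b\le4\|e\|_2$, or the left side is at least $b^2/2$ and $b=O(\lambda^{2/(2-\beta)})$. The bound follows from $\|\hat z-z'\|\le Kb^\beta$.

The Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) states that continuous subanalytic functions $f,g$ on a compact subanalytic set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|\le K|f|^\beta$ for some $K$ and $\beta\in(0,1]$. For $G$ analytic near $\mathcal Z$, apply it to $f=\|r_{T^c}\|_2$ and $g=\operatorname{dist}(\cdot,\mathcal Z_T)$.

For sharpness, take $d=1$, $G(z)=(|z|^{1/\beta},z)$ and $x^\circ=(0,2)$. Then $\tilde{\mathcal Z}=\{0\}$, and the error bound has exponent $\beta$. For $e=0$, part (i) and stationarity give

$$\frac2\beta\operatorname{sign}(\hat z)|\hat z|^{2/\beta-1}=\frac{\lambda^2}{2(2-\hat z)^3},$$

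so $\hat z\asymp\lambda^{2\beta/(2-\beta)}$. For $e=(s,0)$ with small $s>0$, the point $s^\beta$ has a smaller objective than every $z<s^\beta$. Hence $\hat z\ge\|e\|_2^\beta$.

**Part (iii).** We use Hoffman's (1952) bound: if an affine map $f$ has a zero in a polytope $P$, then $\operatorname{dist}(z,P\cap f^{-1}(0))\le K\|f(z)\|_2$ on $P$ for some $K$. Apply it to $r_{T^c}$ on each affine piece that meets $\mathcal Z_T$. On the other pieces $\|r_{T^c}\|_2$ is bounded away from zero. This proves the error bound with $\beta=1$.

Now let $e=0$. The proof of (ii) gives $\|\hat z-z'\|=O(\lambda^2)$. By (6),

$$\Gamma^*-\Gamma(z')\le\Gamma_T(\hat z)-\Gamma_T(z')=O(\lambda^2).$$

The set $\mathcal Z_T$ is a finite union of polytopes on which $r$ is affine. Along a subsequence, $z'$ lies in one of them, say $P$, and so $\bar z\in P$. The polytope $r(P)\subset\mathbb R^T$ avoids the coordinate hyperplanes. On it, the function $w\mapsto\sum_{i\in T}w_i^{-2}$ is at most $\Gamma^*$ and is $\mu$-strongly convex for some $\mu>0$.

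A polytope agrees locally with its tangent cone. So there is a fixed $\rho>0$ such that eventually either $r(z')=r(\bar z)$, or

$$r(z')=(1-s)r(\bar z)+sw,\qquad w\in r(P),\quad\|w-r(\bar z)\|_2=\rho,\quad 0<s\le1/2.$$

In the second case, strong convexity gives

$$\Gamma^*-\Gamma(z')\ge\frac\mu2s(1-s)\rho^2\ge\frac{\mu\rho}4\|r(z')-r(\bar z)\|_2.$$

In both cases $\|r(z')-r(\bar z)\|_2=O(\lambda^2)$. By Hoffman's bound, $z'$ is within $O(\lambda^2)$ of $\{z\in P:r(z)=r(\bar z)\}$, which is contained in $\mathcal Z^\dagger$. ∎

### A.2 Proof of Theorem 2

Let $\kappa=1-\varphi$. The extent to which the generator can fit corrupted pixels is

$$W=\max_z\sum_{i\in S}\kappa\Big(\frac{x_i-G(z)_i}\tau\Big)\le k.$$

**Lemma 1.** *With $a=kB\tau$, we have $\mathbb EW\le6\psi(a,H)$ and $\mathbb P\{W>6\psi(a,H+\log(1/\delta))\}\le\delta$.*

*Proof.* The function $\kappa$ is even, decreases on $[0,\infty)$, and has integral $8/3$. Hence $\bar\kappa(u)=\kappa((|u|-1)_+)$ takes values in $[0,1]$ and has integral $14/3<5$.

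Let $v$ be a center of a minimal $\tau$-cover of $G(\mathcal Z)$, and put $X_i=\bar\kappa((x_i-v_i)/\tau)$. If $\|G(z)-v\|_\infty\le\tau$, then $\kappa((x_i-G(z)_i)/\tau)\le X_i$. Diffuseness gives $\mathbb E\prod_{i\in T}X_i\le(5B\tau)^{|T|}$ for all $T\subseteq S$. For $s>0$, convexity and expansion of the product yield

$$\mathbb Ee^{s\sum_{i\in S}X_i}\le\mathbb E\prod_{i\in S}\big(1+(e^s-1)X_i\big)\le\big(1+5B\tau(e^s-1)\big)^k\le e^{5a(e^s-1)}.$$

Sum over the centers and set $s=\log(1+h/a)$. This gives $\mathbb Ee^{sW}\le e^{H+5h}$ for every $h>0$. Apply Jensen's inequality with $h=H$, and Markov's inequality with $h=H+\log(1/\delta)$. ∎

**Part (i).** Put $u_i=(x_i-G(\hat z)_i)/\tau$. Then

$$\sum_{i\notin S}\varphi(u_i)=F(\hat z)-|S|+\sum_{i\in S}\kappa(u_i)\le F(\hat z)-|S|+W. \tag{7}$$

Every $i\in S\setminus\hat S$ has $\kappa(u_i)\ge1/2$, so $|S\setminus\hat S|\le2W$. Together with (2) and (7), this gives

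$$\mathrm{err}\le2(F(\hat z)-|S|)+4W. \tag{8}$$

By (2) again,

$$\min F\le F(z^*)\le|S|+\varepsilon^2/(2\tau^2). \tag{9}$$

Combining (8), (9) and Lemma 1 proves (i).

Suppose $b$ further pixels outside $S$ are overwritten. Then $W$ is unchanged, the right side of (8) still bounds $|\hat S\triangle S|$, and (9) gains at most $b$. Counting these pixels as corrupted changes the number of mislabeled pixels by at most $b$ more. This proves the claim in Section 3.3.

**Part (ii).** Let $T\subseteq S$ with $|T|=d+1$. By (3), the set $\{G(z)_T:z\in\mathcal Z\}$ has volume at most $(1+L/\rho)^d(2\rho)^{d+1}$ for every $\rho>0$, so it is null. Almost surely, therefore, no $G(z)$ agrees with $x$ on more than $d$ pixels of $S$.

Apply Theorem 1(i) with $x^\circ=x$ and $e=0$. For small $\lambda$, we have $\hat S=\operatorname{supp}(x-G(\tilde z))$ with $\tilde z\in\tilde{\mathcal Z}$. Hence $|S\setminus\hat S|\le d$. Also $|\hat S|=\tilde n\le|S|$, which gives $|\hat S\setminus S|\le|S\setminus\hat S|$.

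Under the extra condition, every $z\ne z^*$ has $\|x-G(z)\|_0\ge(d+1)+(|S|-d)>|S|$. So $\tilde{\mathcal Z}=\{z^*\}$. Almost surely $\operatorname{supp}(x-G(z^*))=S$, and Theorem 1(i) gives the claim.

For sharpness, let $N=2d$, $G(z)=(\frac13\|z\|_\infty\mathbf 1_d,\ z)$ and $y=0$. Replace the last $d$ pixels by a uniform $\xi\in[1/2,1]^d$. Every $z\ne0$ changes exactly $d$ clean pixels. Here $\tilde{\mathcal Z}=\{0,\xi\}$ and $\Gamma(0)\le4d<9d\le\Gamma(\xi)$. By Theorem 1(i), $\hat z\to\xi$ and eventually $\hat S=S^c$. Thus all $2d$ pixels are mislabeled. ∎

### A.3 Proof of Theorem 3

**Part (i).** Let $\hat v=G(\hat z)-y$. For $|v|\le2$ and $\tau\le2$, (2) gives $v^2\le8\varphi(v/\tau)$. Use (7), compare $\hat z$ with a fixed code attaining $\sigma^2$, and apply Lemma 1 conditionally on $S$ with $k=N$. This yields

$$\mathbb E\|\hat v_{S^c}\|_2^2\le8\Big(\frac{\alpha N\sigma^2}{2\tau^2}+\eta+6\psi(NB\tau,H)\Big). \tag{10}$$

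We now pass from the clean pixels to all pixels. For $j\ge0$, let $\gamma_j=2^{-j}$ and take a minimal $\gamma_j/4$-cover of $G(\mathcal Z)-y$. For each center $v'$ put $D(v')=\{i:|v_i'|>3\gamma_j/4\}$, and define

$$U_j=\max_{v'}\Big(\frac\alpha2|D(v')|-|D(v')\setminus S|\Big).$$

For a fixed set $D$,

$$\mathbb Ee^{\alpha|D|/2-|D\setminus S|}=\big[e^{\alpha/2}(1-\alpha(1-e^{-1}))\big]^{|D|}\le1.$$

Summing over the centers and using Jensen's inequality gives $\mathbb EU_j\le d\log(1+4L2^j)$.

Each $v\in G(\mathcal Z)-y$ has a center $v'$ with $\{i:|v_i|>\gamma_j\}\subseteq D(v')\subseteq\{i:|v_i|>\gamma_j/2\}$. Hence

$$\frac\alpha2\,\#\{i:|v_i|>\gamma_j\}\le\#\{i\notin S:2|v_i|>\gamma_j\}+U_j.$$

Multiply by $\gamma_j^2$ and sum over $j$. The quantity $\sum_j\gamma_j^2\mathbf 1\{t>\gamma_j\}$ is at most $4t^2/3$ for $t\ge0$, and at least $t^2/3$ for $0\le t\le2$. So, simultaneously for all such $v$,

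$$\alpha\|v\|_2^2\le32\|v_{S^c}\|_2^2+6\sum_j4^{-j}U_j.$$

The last term has expectation at most $8d\log(2+8L)$. Taking $v=\hat v$ and using (10) proves the first bound.

If $\tau\le\min\{1/4,(NB)^{-2}\}$, then $NB\tau\le\sqrt\tau$ and $H\ge1$. Therefore

$$\psi(NB\tau,H)\le\frac H{\log(1+\tau^{-1/2})}\le\frac{2d\log(1+L/\tau)}{\log(1+1/\tau)}\le2d(1+\log L).$$

The mean squared error is also at most $4$, so the second bound follows.

Both of our lower bounds use the following generator.

**Lemma 2.** *Let $Q,\ell,D$ be positive integers with $Q^{\ell-1}\le L$ and $D\le d\ell$, and fix $D$ disjoint blocks of pixels. There is a piecewise affine $L$-Lipschitz $G:\mathcal Z\to[0,1]^N$ whose range contains every image that vanishes off the blocks and is constant on each block, with values in $\{(j-\frac12)/Q:1\le j\le Q\}$.*

*Proof.* A back-and-forth path visits the $Q^\ell$ points of the $\ell$-dimensional grid of these values in steps of length $1/Q$. Its length is less than $Q^{\ell-1}\le L$. Parametrize it at constant speed on $[-1,1]$. Let each latent coordinate control at most $\ell$ blocks through its own copy of the path. ∎

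**Part (ii).** Apply Lemma 2 with $Q=2$, $\ell=1+\lfloor\log_2L\rfloor$, block size $b=\min\{N,\lfloor1/(2\alpha)\rfloor\}$ and $D=\min\{d\ell,\lfloor N/b\rfloor\}$. Draw the block values of $y$ independently and uniformly from $\{1/4,3/4\}$. Draw the corrupted values independently and uniformly from $[0,1/B]$.

A block has no clean pixel with probability at least $1-\alpha b\ge1/2$. Its value is then still uniform given $(x,S)$, and any estimator has conditional squared error at least $b/16$ on it. The total Bayes risk is thus at least

$$\frac{Db}{32}\ge\frac1{32}\min\Big\{\frac N2,\frac{d\ell}{4\alpha}\Big\}.$$

Divide by $N$ and use $\ell\ge\frac12\log_2(2L)$. ∎

### A.4 Proof of Theorem 4

**Part (i).** We have $kB\tau_*=\varepsilon^2/\tau_*^2=A$ and $d\log(1+L/\tau_*)=H_*$. The assumption on $\varepsilon$ gives $A\le k$, so $A\le\Psi$. Bound (4) is therefore at most $A+24\Psi\le25\Psi$.

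**Part (ii).** Multiplying all pixel values by $B$ replaces $(B,L,\varepsilon)$ by $(1,LB,B\varepsilon)$ and preserves $\Psi$. So assume $B=1$ and $L\ge1$. Then $A^3=k^2\varepsilon^2$. It suffices to bound the Bayes risk from below for some generator and some prior on admissible instances.

First take $G(z)_i=(z_i+1)/2$ for $i\le\min\{k,d\}$, with all other pixels zero. Let $y=G(z^*)$ with $z^*$ uniform. Independently replace each of these first pixels, with probability $1/2$, by a uniform value in $[0,1]$. Then $x$ is independent of $S$, and the risk is $\min\{k,d\}/2\ge1/2$. This settles $\varepsilon=0$, and the construction is admissible for every $\varepsilon$.

The next construction hides clean pixels among chance clusters of corrupted ones.

**Lemma 3.** *Let $Q,\ell,D$ be as in Lemma 2. Let $q,g$ be positive integers with $Dq(1+2g)\le k$ and $Dq\le4Q^2\varepsilon^2$. Suppose that at least one of the following holds:*

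$$\text{(a) } q=1;\qquad\text{(b) } g\ge Q;\qquad\text{(c) } 2q\log(1+Q/g)\le\log Q.$$

*Then some generator and prior have Bayes risk at least $Dq/2$.*

*Proof.* Use Lemma 2 with blocks of size $q(1+2g)$, and divide $[0,1]$ into $Q$ equal bins. Independently in each block, choose a uniform bin $I$ and a uniform set $R$ of $q$ clean pixels. Draw the clean values independently and uniformly from $I$. Corrupt the other $2qg$ pixels with independent uniform values in $[0,1]$, and let $y$ equal the midpoint of $I$ there. Pixels outside the blocks are clean and zero. Then $|S|\le k$, and the squared gap is at most $Dq/(4Q^2)\le\varepsilon^2$.

The posterior factorizes over blocks, so fix one block. The likelihood of $(I,R)$ is $Q^q$ if all values $x_i$ with $i\in R$ lie in $I$, and zero otherwise. The posterior is therefore uniform on the compatible pairs. Let $n_j$ count the pixels of the block with values in bin $j$. A pixel $i$ in bin $j$ is clean with posterior probability

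$$\pi_i=\frac q{n_j}\cdot\frac{\binom{n_j}q}{\sum_{j'}\binom{n_{j'}}q},\qquad\text{and}\qquad\sum_i\pi_i=q.$$

Every estimator has conditional error at least $\sum_i\min\{\pi_i,1-\pi_i\}$ on the block. This equals $q$ if all $\pi_i\le1/2$. It remains to show that this event has probability at least $1/2$.

Under (a), $\pi_i=1/(1+2g)$ for all $i$, so it always occurs.

In general, it occurs whenever some bin has $n_{j'}\ge2q$. Indeed, if $n_j\ge2q$, the first factor of $\pi_i$ is at most $1/2$. If $n_j<2q\le n_{j'}$, the second factor is at most $1/2$. Under (b), such a bin exists by the pigeonhole principle.

Under (c), split the corrupted pixels into $2q$ groups of size $g$. A given bin receives a value from every group with probability

$$\big(1-(1-1/Q)^g\big)^{2q}\ge(1+Q/g)^{-2q}\ge1/Q,$$

where we used $(1-1/Q)^g\le(1+g/Q)^{-1}$. Mallows (1968) proved that multinomial counts $m_j$ satisfy $\mathbb P(m_j\le c_j\text{ for all }j)\le\prod_j\mathbb P(m_j\le c_j)$. So the probability that no bin receives $2q$ corrupted values is at most $(1-1/Q)^Q<1/2$. ∎

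For an integer $1\le t\le k/3$, we will take $g=\lfloor k/(3t)\rfloor\ge k/(6t)$. Then $Dq\le t$ implies $Dq(1+2g)\le k$.

*Step 1: risk at least $\max\{A,1\}/12$.* For $A<3$, the first construction suffices. For $A\ge3$, take $t=q=\lfloor A/3\rfloor$, $D=\ell=1$ and $Q=g$. Then $t/(4Q^2)\le9t^3/k^2\le\varepsilon^2$. Lemma 3(b) gives risk at least $t/2\ge A/12$.

*Step 2: the remaining range.* Put $t=\lfloor\Psi/24\rfloor$. If $t<\max\{A,1\}$, then $\Psi<48\max\{A,1\}$, and Step 1 gives risk at least $\Psi/576$.

Otherwise $1\le t\le k/24$ and $u=t/A\ge1$. Set

$$Q=\lceil\sqrt t/\varepsilon\rceil=\lceil(k/t)u^{3/2}\rceil.$$

Then $Q\ge24$, $Q\ge k/A$, $t\le Q^2\varepsilon^2$ and $Q/g\le8u^{3/2}$. In particular,

$$1+Q/g\le9u^{3/2}\le(1+u)^4. \tag{11}$$

Since $24t\le\psi(A,H_*)\le t+H_*$, we have $t\le H_*$. Hence

$$t\log(1+u)\le t\log(1+H_*/A)\le H_*/24. \tag{12}$$

Choose the integer $\ell\ge1$ with $Q^{\ell-1}\le L<Q^\ell$. Then

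$$H_*\le d\log(1+Q^{\ell+1})\le3d\ell\log Q. \tag{13}$$

Take $D=\min\{d\ell,t\}$ and $q=\lfloor t/D\rfloor$, so that $t/2\le Dq\le t$. If $D=t$, condition (a) holds. Otherwise $q\le t/(d\ell)$, and (11)–(13) give

$$2q\log(1+Q/g)\le\frac{8t\log(1+u)}{d\ell}\le\frac{H_*}{3d\ell}\le\log Q,$$

which is condition (c). Lemma 3 gives risk at least $t/4\ge\Psi/192$. This proves (ii).

**Part (iii).** Return to general $B$, and let $W_j$ be $W$ at $\tau_j$. By Lemma 1 and a union bound, with probability at least $1-\delta$ we have $W_j\le p_j$ for all $j$. On this event, (8), the choice of the index $\hat\jmath$, and (9) give, for every $j$,

$$|\hat S\triangle S|\le2(\min F_{\hat\jmath}+2p_{\hat\jmath}-|S|)\le2(\min F_j+2p_j-|S|)\le\varepsilon^2/\tau_j^2+4p_j.$$

Since $\tau_J\le\tau_*\le1/B$, some $j$ has $\tau_*/2<\tau_j\le\tau_*$. For this $j$,

$$\varepsilon^2/\tau_j^2\le4A,\qquad k2^{-j}\le A,\qquad d\log(1+L/\tau_j)\le2H_*.$$

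Because $LB\ge1$, we also have $\log2^{j+1}\le2\log(1+L/\tau_j)\le4H_*$ and $H_*\ge\log2$. The second argument of $\psi$ in $p_j$ is thus at most $(6+\log_2(1/\delta))H_*$. Monotonicity and homogeneity of $\psi$ give the claim with $C_\delta=148+24\log_2(1/\delta)$. ∎
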